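# Linear Momentum ResNets of Odd Depth Have No Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A momentum term in the forward rule makes a residual network invertible, at the price of a buffer of $B$ bits per activation. We ask what this term does to the training problem when the residual functions are linear. The answer depends on the parity of the depth. At odd depth, the map from the weights to the end-to-end matrix is a submersion at every point, so every critical point of a convex loss is a global minimum. At even depth saddles exist. We classify them and show that they are all strict. We then study training from the identity. Gradient descent learns every linear mapping up to a multiplicative factor, in polynomial time when the buffer has logarithmic size. At odd depth and with whitened data, it also learns every normal matrix. Linear ResNets have none of these properties. Finally, gradient flow needs time $2^{B/2}$ to learn a negative eigenvalue, up to polynomial factors in the depth in both directions.

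## 1 Introduction

**Problem setup.** Momentum ResNets were introduced by Sander et al. (2021). With linear residual functions, depth $k$, momentum $\gamma\in(0,1)$ and initial speed $v_0=0$, they iterate
$$
v_n=\gamma v_{n-1}+(1-\gamma)\theta_nx_{n-1},\qquad x_n=x_{n-1}+v_n,\qquad 1\le n\le k, \tag{1}
$$
where $\theta_n\in\mathbb R^{d\times d}$. We write $x_k=\Phi(\theta)x_0$, so that $\Phi(0)=\mathrm{Id}$. Each layer is invertible on $(x,v)$, whatever its weights. Inverting the network in finite precision uses a buffer (Maclaurin et al., 2015) of
$$B=k\log_2(1/\gamma)$$
bits per coordinate.

Sander et al. proved that the continuous model with tied weights *represents* linear mappings, up to scale, that first-order models cannot. The optimization problem was left aside. For $\gamma=0$, $\Phi$ is the product of the matrices $\mathrm{Id}+\theta_n$, and saddle points arise where some factors are singular and erase a direction. With momentum, no layer can erase anything. *Does this remove the saddle points, and does training find the mappings that ResNets miss?*

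**Contributions.** We work with the discrete network (1), with one matrix per layer. We determine all the critical points of any smooth loss, for all $d$, $k$ and $\gamma$ (Theorem 1). We prove convergence from the identity on an open set of targets that contains targets of negative determinant (Theorem 2). We show that the size of the buffer governs the training time (Theorem 3). Finally, we prove that every linear mapping is learned up to a factor, with an explicit iteration bound (Theorem 4).

**Table 1: Comparison of linear residual architectures** ($k\ge5$).

| | ResNet | Momentum, $k$ even | Momentum, $k$ odd |
|---|:-:|:-:|:-:|
| No non-strict saddle | ✗ | ✓ | ✓ |
| No saddle at all | ✗ | ✗ | ✓ |
| Time to learn $-\mathrm{Id}$ from $\theta=0$ | $\infty$ | $2^{B/2}k^{\pm O(1)}$ | $2^{B/2}k^{\pm O(1)}$ |

## 2 Background and previous works

**Landscape of linear networks.** Products of matrices have saddles, and non-strict ones from depth three on (Baldi & Hornik, 1989; Kawaguchi, 2016; Achour et al., 2024). Hardt & Ma (2017) showed that linear ResNets have no spurious critical point in the region $\max_n\|\theta_n\|_{\rm op}<1$, where $\det\Phi>0$. Globally, identity skip connections only translate the saddles (Orhan & Pitkow, 2018). Our result holds on the whole parameter space.

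**Convergence.** From the identity, gradient descent on a linear ResNet learns positive definite targets but fails on symmetric targets with a negative eigenvalue (Bartlett et al., 2018). For $d=1$, nearby initializations need $e^{\Omega(k)}$ iterations (Shamir, 2019). Other guarantees assume a balanced initialization with small loss (Arora et al., 2019), or conserved margins together with an a priori norm bound (Zhang & Peyré, 2026). Zhang et al. (2026) show that the placement of shortcuts affects the rate. Wu et al. (2019) reach all targets by appending an output layer initialized at zero, which leaves the saddles in place. These analyses concern products of matrices. For (1), the usual layer-by-layer balancedness is not available.

**Momentum ResNets.** Ruiz-Balet et al. (2022) proved interpolation and approximation theorems for the continuous model. We know of no earlier analysis of the loss landscape.

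**Continuants.** The map $\Phi$ is a matrix version of Euler's continuant. For $d=1$, the singularities of continuants and their dependence on parity are known from cluster algebras (Chapoton, 2011; Benito et al., 2023), and we do not claim that case of the rank computation. Ivarsson & Kutzschebauch (2012) made a related computation for products of unipotent matrices. Continuants of even length also occur as moment maps (Boalch, 2018; Fairon & Fernández, 2022).

**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm. A critical point is a *strict saddle* if the Hessian there has a negative eigenvalue.

## 3 Loss landscape

### 3.1 Momentum ResNets as continuants

Write $\gamma=e^{-2\omega}$, $\rho=2\sinh\omega$ and $N=k\omega$, so that $e^N=2^{B/2}$. Set
$$A_n=a_n\mathrm{Id}+\rho\,\theta_n,\qquad a_1=e^\omega,\qquad a_n=2\cosh\omega\quad(n\ge2).$$
Eliminating $v$ from (1) gives $x_n=e^{-n\omega}X_nx_0$, where
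$$
X_n=A_nX_{n-1}-X_{n-2},\qquad X_{-1}=0,\qquad X_0=\mathrm{Id}. \tag{2}
$$
Thus $\Phi=e^{-N}K$, where $K=X_k$ is the *continuant* of $A=(A_1,\dots,A_k)$. The map $\Phi$ is onto, since $\Phi(0,\dots,0,\theta_k)=\mathrm{Id}+(1-\gamma)\theta_k$.

For instance, $K=A_2A_1-\mathrm{Id}$ at depth two, which is singular at $A=0$. At depth three, $K=A_3A_2A_1-A_3-A_1$. For scalars, $\partial_2K=0$ then forces $A_1=0$ or $A_3=0$, and another partial derivative equals $-1$.

### 3.2 The role of parity

This alternation persists at all depths and widths.

**Theorem 1 (Critical points).** *Let $\gamma\in(0,1)$, let $\ell:\mathbb R^{d\times d}\to\mathbb R$ be $C^2$, and let $L=\ell\circ\Phi$.*

1. *If $k$ is odd, $D\Phi(\theta)$ is onto for **every** $\theta$. Hence $\theta$ is critical for $L$ if and only if $\Phi(\theta)$ is critical for $\ell$. If $\ell$ is convex, all critical points of $L$ are global minima.*
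2. *If $k$ is even and $Q=\nabla\ell(\Phi(\theta))$, then $\theta$ is critical for $L$ if and only if*
$$A_nQ^\top=0\ \text{ for all odd } n,\qquad Q^\top A_n=0\ \text{ for all even } n. \tag{3}$$
*Every critical point with $Q\ne0$ is a strict saddle.*

At even depth, the point $A=0$ is critical for every loss, so saddles do occur. At odd depth $k\ge3$, the derivative with respect to any single layer vanishes somewhere, but the layers never lose a direction simultaneously. This holds for arbitrarily small $\gamma>0$ and fails at $\gamma=0$. It also holds at infinite depth (Appendix B.2), and it requires untied weights (Appendix B.3).

## 4 Training from the identity

We now consider linear regression with target $M$ and input covariance $\Sigma\succ0$:
$$L(\theta)=\tfrac12\big\|(\Phi(\theta)-M)\Sigma^{1/2}\big\|^2 .$$
Gradient flow is $\dot\theta=-\nabla L(\theta)$, and gradient descent is $\theta^{j+1}=\theta^j-h\nabla L(\theta^j)$ with $h>0$.

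### 4.1 Convergence

**Proposition 1 (Convergence or escape).** *Let $k$ be odd. From any initialization, gradient flow either converges exponentially fast to a global minimizer or satisfies $\|\theta(t)\|\to\infty$.*

Some initializations do escape (Appendix B.1), so convergence requires a bound on the trajectory.

**Theorem 2 (Learnable targets).** *Let $k$ be odd, $\gamma\in(0,1)$, and let $M_0$ be a normal matrix commuting with $\Sigma$. There is $\eta_0>0$ such that, if $\|M-M_0\|\le\eta_0$ and $\|\theta(0)\|\le\eta_0$, then gradient flow, and gradient descent with $h\le\eta_0$, converge exponentially fast to a global minimizer.*

For $\Sigma=\mathrm{Id}$, this covers all symmetric and all orthogonal targets. The choice $M_0=0$ shows that, for any $\Sigma$, **every** linear mapping is learned up to a positive factor.

### 4.2 Training time and memory cost

For the quantitative results we assume
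$$\Sigma=\mathrm{Id},\qquad k\ge5,\qquad \tfrac12\le\gamma\le1-\tfrac1{50k}. \tag{4}$$
The depth may have either parity. This range contains the values $\gamma=0.9$ and $\gamma=1-1/(50k)$ used by Sander et al. (2021).

**Theorem 3 (Training time).** *Assume (4). Let $M$ be symmetric, with all eigenvalues of modulus greater than $\delta>0$. Let $t^*$ be the first time at which gradient flow from $\theta=0$ reaches $\|\Phi-M\|_{\rm op}\le\delta$. If $M\succ0$, then $t^*\le Ck^2$. Otherwise,*
$$C^{-1}k^{-c}\,2^{B/2}\ \le\ t^*\ \le\ Ck^{c}\,2^{B/2}.$$
*Here $c$ is an absolute constant, and $C$ depends only on $\delta$ and $\|M\|_{\rm op}$.*

Negative eigenvalues are therefore learned in time polynomial in the depth **if and only if** $B=O(\log k)$. The proof shows that, before an eigenvalue of $\Phi$ changes sign, the layers approach critical damping, $A_n\approx2$. There the signal is attenuated by the factor $\gamma^{k/2}=2^{-B/2}$.

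The next result needs no structure on the target.

**Theorem 4 (All mappings up to a factor).** *Assume (4), and let $Z=dk2^B$. There is an absolute constant $c$ such that, for every $M$ with $\|M\|\le Z^{-c}$ and every $h\le Z^{-c}$, gradient descent from $\theta=0$ satisfies*
$$L(\theta^j)\le Z^c\exp(-jh/Z^c)\qquad\text{for all } j\ge0.$$

When $B=O(\log k)$, the inverse scale factor and the number of iterations are polynomial in $d$ and $k$. For a ResNet, rescaling does not help, because it preserves the signs of the eigenvalues.

## Conclusion

Momentum removes all saddles of a linear residual network of odd depth. It lets gradient methods learn negative eigenvalues, in a time set by the size of the buffer. We have not proved convergence for arbitrary non-normal targets without rescaling, or from almost every initialization. Our exponents $c$ are far from optimal, and our lower bound concerns gradient flow only.

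# Appendix

Section A contains the proofs. Section B contains the complementary results quoted in the text.

## A Proofs

### A.0 Preliminaries

**Transfer matrices.** Let $Y_{k+2}=0$, $Y_{k+1}=\mathrm{Id}$ and $Y_n=Y_{n+1}A_n-Y_{n+2}$. The matrices $T_n=\begin{pmatrix}A_n&-\mathrm{Id}\\ \mathrm{Id}&0\end{pmatrix}$ have determinant one. For $0\le n\le k$,
$$
\begin{pmatrix}X_n\\X_{n-1}\end{pmatrix}=T_n\cdots T_1\begin{pmatrix}\mathrm{Id}\\0\end{pmatrix},\qquad (Y_{n+1},\,-Y_{n+2})=(\mathrm{Id},\,0)\,T_k\cdots T_{n+1}. \tag{5}
$$
Both matrices in (5) therefore have rank $d$. This is where the invertibility of the network enters. Moreover,
$$
K=Y_{n+1}X_n-Y_{n+2}X_{n-1},\qquad DK[H]=\sum_{n=1}^kY_{n+1}H_nX_{n-1}. \tag{6}
$$
Given a matrix $P$, set
$$G_n=X_{n-1}PY_{n+1},\qquad U_n=X_nPY_{n+1},\qquad V_n=X_{n-1}PY_{n+2}.$$
The recurrences for $X$ and $Y$ give, for $1\le n\le k$,
$$
A_nG_n=U_n+V_{n-1},\qquad G_nA_n=U_{n-1}+V_n,\qquad V_0=V_k=0. \tag{7}
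$$

**Scalar weights.** For scalar $A_n$ we take $P=1$. Then $G_n=\partial_nK$ and $U_n-V_n=K$. Let $J=J(A)$ be the tridiagonal matrix with diagonal $A$ and off-diagonal entries $-1$. The $X_n$ and $Y_n$ are its leading and trailing principal minors, $K=\det J$, and
$$(J^{-1})_{ij}=X_{i-1}Y_{j+1}/K\qquad(i\le j).$$
If $J(A)\succ0$ and $A'\ge A$, this formula and the resolvent identity give
$$
0<J(A')^{-1}\le J(A)^{-1}\quad\text{entrywise, strictly if }A'\ne A. \tag{8}
$$
An *interval minor* is a principal minor on consecutive indices. For scalar $A$ and matrices $H_n$, expanding (5) gives
$$
K(A\,\mathrm{Id}+H)=\sum_{p\ge0}\ \sum_{n_1<\dots<n_p}c_{n_1\dots n_p}H_{n_p}\cdots H_{n_1}. \tag{9}
$$
Here $c_{n_1\dots n_p}$ is the minor of $J(A)$ with these rows and columns deleted. It is a product of at most $p+1$ interval minors.

**Lemma 1 (Gradient of a scalar continuant).**

1. *If $k$ is odd and $A\in\mathbb C^k$, then $\|A\|\|G\|\ge|K|$.*
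2. *If $A\in\mathbb R^k$ and $J$ has at most one negative eigenvalue, then $\|A\|\|G\|\ge(k-4)|K|$.*
3. *If $k\ge3$, then $G_1G_k=1+KK^\circ$, where $K^\circ$ is the minor on $\{2,\dots,k-1\}$. In particular, $J\succeq0$ implies $G_1+G_k\ge2$ and $\|G\|^2\ge2$.*

*Proof.* 1. Use the second identity of (7) for odd $n$ and the first for even $n$. The sum $\sum_n(-1)^{n+1}A_nG_n$ telescopes to $U_0+V_k=K$.

2. By interlacing, the number of negative eigenvalues of the $n$-th leading block is nondecreasing in $n$ and at most one. So there is $p$ with $X_n\ge0$ for $n<p$ and $X_n\le0$ for $n\ge p$. The triple $(X_{n-2},X_{n-1},X_n)$ thus has a constant weak sign for all but two values of $n$. The same holds for $(Y_n,Y_{n+1},Y_{n+2})$.

For at least $k-4$ indices $n$, the numbers $U_n,V_n,U_{n-1},V_{n-1}$ therefore have the same weak sign. For these indices, (7) gives
$$2|A_nG_n|=|U_n+V_n|+|U_{n-1}+V_{n-1}|\ge|U_n-V_n|+|U_{n-1}-V_{n-1}|=2|K|.$$
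Sum over $n$ and apply Cauchy–Schwarz.

3. Take the determinant of $T_k\cdots T_1=\begin{pmatrix}K&-G_1\\G_k&-K^\circ\end{pmatrix}$. ∎

The next lemma is the classical argument of Polyak and Łojasiewicz.

**Lemma 2 (Local convergence).** *Let $F\ge0$ be $C^2$. Suppose that $\|\nabla F\|^2\ge\mu F$ and $\|\nabla^2F\|_{\rm op}\le\beta$ on a ball centered at $y_0$, of radius greater than $4\sqrt{F(y_0)/\mu}$. Then gradient flow from $y_0$, and gradient descent with $h\le1/\beta$, stay in the ball and converge. They satisfy $F\le F(y_0)e^{-\mu t}$ and $F\le F(y_0)e^{-\mu hj/2}$ respectively.*

*Proof.* A full or partial step of size $u\le h$ inside the ball decreases $F$ by at least $\frac u2\|\nabla F\|^2$. It thus decreases $\sqrt F$ by at least $\sqrt\mu/4$ times its length. The path is therefore too short to leave the ball, and the rate follows. The flow is treated in the same way. ∎

### A.1 Critical points – Proof of Theorem 1

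By (6), a matrix $Q$ is orthogonal to the range of $D\Phi$ if and only if $G_1=\dots=G_k=0$ for $P=Q^\top$. Assume that this holds. Then (7) becomes
$$U_n=-V_{n-1},\qquad V_n=-U_{n-1}.$$

**Odd depth.** From $V_k=0$ we get $U_{k-1}=0$, then $V_{k-2}=0$, and so on down to $U_0=0$. Hence $P(Y_1,Y_2)=(U_0,G_1)=0$. Since $(Y_1,Y_2)$ has rank $d$, we get $P=0$. So $D\Phi$ is onto, and the other assertions follow from the chain rule.

**Even depth.** From $V_0=0$ we get $U_n=0$ for all odd $n$. For such $n$,
$$X_nP\,(Y_{n+1},Y_{n+2})=(U_n,G_{n+1})=0,\qquad \begin{pmatrix}X_n\\X_{n-1}\end{pmatrix}PY_{n+1}=\begin{pmatrix}U_n\\G_n\end{pmatrix}=0.$$
By the rank property, $X_nP=0$ for odd $n$ and $PY_n=0$ for even $n$.

The recurrence (2) at even indices gives $X_{2j}P=(-1)^jP$. At odd indices it then gives $A_nP=0$. Likewise, $PY_n=\pm P$ for odd $n$ and $PA_n=0$ for even $n$. This proves (3).

Conversely, (3) implies by induction that $X_nP=0$ for odd $n$ and $PY_n=0$ for even $n$. So all the $G_n$ vanish.

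**Strictness.** Consider a critical point with $Q=\nabla\ell(\Phi)\ne0$. Since $PY_2=0$, the matrix $Y_2$ is singular. Choose a unit vector $w\in\ker Y_2$, and vectors $u,v$ with $u^\top Pv\ne0$. Let $H_1=wu^\top$, $H_2=\lambda vw^\top$, and $H_n=0$ otherwise. Then
$$K(A+sH)=K+s\lambda\,Y_3vw^\top X_1+s^2\lambda\,Y_3vu^\top .$$
As $PY_3=\pm P$, the second derivative of the loss at $s=0$ is
$$\pm2e^{-N}\lambda\,u^\top Pv+O(\lambda^2).$$
It is negative for a small $\lambda$ of the right sign. ∎

### A.2 Convergence or escape – Proof of Proposition 1

The flow is global, because $\int\|\dot\theta\|^2\le L(\theta(0))$. If $\|\theta(t)\|\not\to\infty$, it has an accumulation point $\theta^*$. As for any gradient flow, this point is critical. Theorem 1 gives $\Phi(\theta^*)=M$. Since $D\Phi(\theta^*)$ is onto, $\|\nabla L\|^2\ge\mu L$ near $\theta^*$ for some $\mu>0$. Lemma 2 applies once the trajectory is close enough to $\theta^*$. ∎

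### A.3 Learnable targets – Proof of Theorem 2

**Reduction to scalars.** First take $M=M_0$ and $\theta(0)=0$. In a suitable orthonormal basis, $M$ is block diagonal and $\Sigma$ is a multiple of the identity on each block. Each block of $M$ is a real number, or a $2\times2$ matrix of multiplication by a complex number.

Such block matrices form an algebra stable under transposition. By (6), the flow stays in this algebra and decouples. Consider a block with target $m\in\mathbb C$, and write $\phi=e^{-N}K$. After multiplying time by the eigenvalue of $\Sigma$,
$$
\dot A=-\rho^2e^{-N}(\phi-m)\,\overline G,\qquad \dot K=-\rho^2e^{-N}(\phi-m)\|G\|^2. \tag{10}
$$
So $\phi$ moves monotonically along the segment from $1$ to $m$, and
$$\|\dot A\|\,\|G\|=|\dot K|. \tag{11}$$
Initially $X_n=e^{n\omega}$, so $J\succ0$. For real $m$, the matrix $J$ stays positive definite as long as $K>0$. If moreover $m\le1$, each $A_n$ is nonincreasing and positive during this phase, because $G_n>0$. This reduction does not use the parity of $k$.

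**Boundedness.** By (11) and Lemma 1.1,
$$\|\dot A\|\le\|A\|\,|\dot K|/|K|.$$
The total variation of $K$ is finite. Hence $A$ is bounded whenever $K$ eventually stays away from $0$. This covers $m\notin(-\infty,0]$.

Let $m\le0$. If $K>0$ forever, then $0<A_n\le a_n$. Otherwise $m<0$ and $K$ reaches $0$. At that time $G\ne0$ by Theorem 1, so $K$ crosses $0$ and then moves away from it. In all cases the flow is bounded. By Proposition 1 it converges to some $\theta^*$ with $\Phi(\theta^*)=M_0$.

**Perturbation.** On a ball around $\theta^*$, the inequality $\|\nabla L\|^2\ge\mu L$ holds with $\mu$ independent of $M$. At some finite time, the flow above satisfies the hypothesis of Lemma 2 in a smaller ball. This hypothesis is an open condition on the point and on $M$. Continuous dependence on $(M,\theta(0))$ and the convergence of Euler's scheme on finite intervals conclude the proof. ∎

### A.4 Training time – Proof of Theorem 3

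By the reduction in A.3, it suffices to treat (10) with $m$ real and $|m|>\delta$. Under (4),
$$\tfrac1{100k}\le\omega\le0.35,\qquad \tfrac1{50k}\le\rho\le1,\qquad \|a\|\le3\sqrt k,\qquad a_1+a_k\le4.$$
Suppose that $|K|>0$ is increasing and that $J$ has at most one negative eigenvalue. Then (11) and Lemma 1.2 show that
$$\|A\|\,|K|^{-1/(k-4)}\ \text{ is nonincreasing.} \tag{12}$$

#### A.4.1 Positive targets

If $m>0$, then $J\succ0$ at all times. We have $\|A\|\le3\sqrt k\max(1,m)$, by monotonicity if $m\le1$ and by (12) otherwise. Lemma 1.2 gives $\|G\|\ge K/C$. Before $t^*$, (10) then yields $|\dot\phi|\ge\rho^2\delta\phi^2/C^2$. Since $\phi\ge\min(1,\delta)$, we obtain $t^*\le Ck^2$.

#### A.4.2 The profile of the weights before the sign change

From now on $m<0$. Let $t_0$ be the first time at which $K=0$. On $[0,t_0)$, Lemma 1.3 shows that the positive quantity $A_1+A_k$ decreases at speed at least $2\rho^2e^{-N}\delta$. Hence
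$$t_0\le 2e^N/(\rho^2\delta). \tag{13}$$
Define a new time $s\in[0,s_0]$ by $ds/dt=\rho^2e^{-N}K(\phi-m)$, where $s_0$ corresponds to $t_0$. Then
$$dA_n/ds=-(J^{-1})_{nn}.$$

We compare this flow with a spatially uniform one. For $\nu\in(0,\omega]$, let
$$s(\nu)=\int_\nu^\omega4\sinh^2u\,du,\qquad R_{ij}=\frac{e^{-\nu|i-j|}}{2\sinh\nu}.$$
Direct multiplication shows that $R$, a Kac–Murdock–Szegő matrix, is the inverse of
$$J(e^\nu,2\cosh\nu,\dots,2\cosh\nu,e^\nu)\succ0.$$
Set $r_n=\min(n,k+1-n)$ and
$$z_n(\nu)=A_n(s(\nu))-\big(a_n-2\cosh\omega+2\cosh\nu\big).$$
The bracket equals $2\cosh\nu$ for $n\ge2$, and is at least $e^\nu$ for $n=1$. We have $z(\omega)=0$ and
$$-\partial_\nu z_n=4\sinh^2\nu\,\big(R_{nn}-(J^{-1})_{nn}\big). \tag{14}$$

**Lemma 3 (Barriers).** *We have $s_0\ge s(0^+)$, and $z\ge0$ on $(0,\omega]$. Moreover,*
$$z_n<b_n:=3\nu^2\Big(\frac{6}{\nu r_n}\Big)^6\qquad\text{whenever }\nu r_n\ge6 .$$

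*Proof.* **Lower barrier.** If $z\ge0$, then $J-R^{-1}$ is diagonal, nonnegative and nonzero. By (8), the right side of (14) is then positive. So $z$ stays nonnegative as $\nu$ decreases. It follows that $J\succeq R^{-1}\succ0$, and $K$ cannot vanish while $\nu>0$.

**Upper barrier.** Suppose that it fails. Take the largest $\nu$ at which it does, and let $n$ be an index where it fails. Then $\nu<\omega$. The set $S=\{j:\nu r_j\ge6\}$ is an interval $\{i_0+1,\dots,i_1-1\}$ containing neither $1$ nor $k$. By maximality, $z_j\le b_j$ on $S$, $z_n=b_n$, and
$$-\partial_\nu z_n\ge-\partial_\nu b_n=4b_n/\nu. \tag{15}$$

Let $\Gamma$ be the inverse of the tridiagonal matrix on $S$ with constant diagonal $2\cosh\nu$. For $i\le j$,
$$\Gamma_{ij}=R_{ij}\,\frac{(1-e^{-2\nu(i-i_0)})(1-e^{-2\nu(i_1-j)})}{1-e^{-2\nu(i_1-i_0)}}\le R_{ij}.$$
Put $\xi=\nu r_n\ge6$. Both $\nu(n-i_0)$ and $\nu(i_1-n)$ are at least $\xi-6$, so
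$$\Gamma_{nn}\ge R_{nn}\big(1-2e^{-2(\xi-6)}\big).$$

The block of $J$ on $S$ is $J_S=\Gamma^{-1}+\mathrm{diag}(z)$. The Schur complement formula, the resolvent identity and (8) give
$$(J^{-1})_{nn}\ge(J_S^{-1})_{nn}\ge\Gamma_{nn}-\sum_{j\in S}R_{nj}^2z_j .$$
Substituting in (14),
$$-\partial_\nu z_n\le4\sinh\nu\;e^{-2(\xi-6)}+\sum_{j\in S}e^{-2\nu|n-j|}b_j .$$

We have $e^{-(\xi-6)}\le(6/\xi)^6$ and $4\sinh\nu\le4.1\nu$. So the first term is at most $1.4\,b_n/\nu$. For $j\in S$,
$$b_j/b_n=(r_n/r_j)^6\le e^{6|n-j|/r_j}\le e^{\nu|n-j|}.$$
So the second term is at most $b_n\coth(\nu/2)\le2.1\,b_n/\nu$. The total is at most $3.5\,b_n/\nu$, which contradicts (15). ∎

**Lemma 4 (Polynomial minors).** *Let $\nu_1=1/(100k)$. For $s\in[s(\nu_1),s_0]$, all interval minors of $J$ lie in $[0,\Lambda]$, where $\Lambda=(k+1)(ek)^{300}$.*

*Proof.* If $6/r_n\le\omega$, Lemma 3 at $\nu=6/r_n\ge\nu_1$ gives
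$$A_n\le2\cosh\nu+3\nu^2\le2+150/r_n^2.$$
If $6/r_n>\omega$, the same bound follows from $A_n\le2\cosh\omega$. Since $A_n$ decreases, the bound holds for all $n$ and all $s\in[s(\nu_1),s_0]$.

Let $S$ be an interval, and let $E$ be the tridiagonal matrix on $S$ with diagonal $2$. Then $\det E=|S|+1$ and $(E^{-1})_{nn}\le r_n$. By monotonicity and concavity of $\log\det$,
$$0\le\det J_S\le\det\big(E+\mathrm{diag}(150/r_n^2)\big)\le(k+1)\exp\Big(\sum_{n=1}^k\frac{150}{r_n}\Big)\le\Lambda.\qquad∎$$

#### A.4.3 Lower bound

By Lemma 3, $s_0-s(\nu_1)\ge\nu_1^3$. On this interval, Lemma 4 gives $ds/dt\le e^{-N}\Lambda(1+|m|)$. Since $|m|>\delta$,
$$t^*\ge t_0\ge\frac{\nu_1^3}{\Lambda(1+|m|)}\,e^N .$$

#### A.4.4 Upper bound

At $t_0$ we have $J\succeq0$ and $G_1G_k=1$. So the kernel of $J$ is a line, and $\dot K<0$. At all later times $K<0$, and $J$ has exactly one negative eigenvalue. Set $\kappa_1=1/(2k\Lambda)$.

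**While $|K|\le\kappa_1$.** As long as $\|A-A(t_0)\|\le2\kappa_1$, expansion (9) for $K^\circ$ and Lemma 4 give
$$|K^\circ|\le\Lambda(1+1/k)^k\le e\Lambda.$$
Then $G_1G_k\ge1/2$ by Lemma 1.3, so $\|G\|\ge1$. By (11), it follows that $\|A-A(t_0)\|\le|K|\le\kappa_1$. By continuity, these bounds hold throughout this phase.

**Once $|K|\ge\kappa_1$.** By (12),
$$\|A\|\le4\sqrt k\,\big(|m|e^N/\kappa_1\big)^{1/(k-4)}\le C\sqrt k,$$
because $N\le k$ and $1/\kappa_1$ is polynomial in $k$. Lemma 1.2 gives $\|G\|\ge|K|/C$.

Before $t^*$ we have $|\dot K|\ge\rho^2e^{-N}\delta\|G\|^2$. Therefore
$$t^*-t_0\le\frac{e^N}{\rho^2\delta}\Big(\kappa_1+\int_{\kappa_1}^\infty\frac{C^2}{u^2}\,du\Big)\le C'k^3\Lambda\,e^N .$$
Together with (13) and $e^N=2^{B/2}$, this proves the theorem. ∎

### A.5 All mappings up to a factor – Proof of Theorem 4

All implied constants are absolute. In the variable $A$, the algorithm is gradient descent on
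$$F_\kappa(A)=\tfrac12\|K(A)-\kappa\|^2,\qquad \kappa=e^NM,$$
with step $\eta=h\rho^2e^{-2N}\in[hZ^{-O(1)},h]$.

**Reference trajectory.** The gradient flow of $F_0$ from $a\,\mathrm{Id}$ is $\alpha(\tau)\mathrm{Id}$, with $\alpha(\tau)\in\mathbb R^k$. Let $q(\tau)=K(\alpha(\tau))$, so that $\dot q=-q\|G\|^2$ and $q>0$. By A.3, $J(\alpha)\succ0$ and $\alpha\le a$. Lemma 1.3 gives $q\le e^{N-2\tau}$. All interval minors are at most
$$\sinh((k+1)\omega)/\sinh\omega\le(k+1)e^N\le Z^2.$$

By (9), $K$ and its first three derivatives are bounded by $Z^{O(1)}$ within distance $Z^{-3}$ of this trajectory. On the trajectory, $DK\,DK^*=\|G\|^2\,\mathrm{Id}\succeq2\,\mathrm{Id}$. Hence there is $W=Z^{O(1)}$ such that, in the tube of radius $1/W$ and for $\|\kappa\|\le1$:

- $K$, $F_\kappa$ and their first three derivatives are bounded by $W$;
- $DK\,DK^*\succeq\mathrm{Id}$, and therefore $\|\nabla F_\kappa\|^2\ge2F_\kappa$.

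**Stability.** At $\alpha\,\mathrm{Id}$,
$$D^2F_0[H,H]=\|DK[H]\|^2+q\sum_{i\ne j}\partial_{ij}K(\alpha)\,\mathrm{tr}(H_iH_j).$$
Jacobi's formula for the minors of $J^{-1}$ gives
$$0\le q\,\partial_{ij}K=G_iG_j-q^2(J^{-1})_{ij}^2\le G_iG_j .$$
So $D^2F_0\succeq-\chi$, where $\chi=q\|(\partial_{ij}K)\|_{\rm op}$. After enlarging $W$ if needed, $\chi\le\min(-\dot q/q,\ Wq)$. Use the first bound until $q=1/W$, and the second afterwards. This gives
$$\int_0^\infty\chi\,d\tau\le N+\ln W+\tfrac12=O(\ln Z).$$

**Tracking.** Let $A(\tau)$ interpolate the iterates linearly, with $A(j\eta)$ the $j$-th iterate. Let $\Delta=\|A-\alpha\,\mathrm{Id}\|$. As long as $\Delta\le1/W$, the velocity $\dot A$ differs from $-\nabla F_0(A)$ by at most $W^2(\|\kappa\|+\eta)$. Hence, almost everywhere,
$$\dot\Delta\le(\chi+1)\Delta+W^2(\|\kappa\|+\eta).$$

Choose a multiple $\tau_1=O(\ln Z)$ of $\eta$ such that $\sqrt d\,q(\tau_1)\le1/(20W)$. For $c$ large, $\|\kappa\|$ and $\eta$ are at most $1/(20W)$, and Grönwall's lemma gives
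$$\Delta\le Z^{O(1)}(\|\kappa\|+\eta)\le1/(20W^2)\qquad\text{on }[0,\tau_1].$$
Thus $\|K(A(\tau_1))-\kappa\|<1/(4W)$. Lemma 2 applies at $A(\tau_1)$, with $\mu=2$ and radius $1/(2W)$.

Since $F_\kappa\le W$ in the tube and $e^{\tau_1}=Z^{O(1)}$, we obtain $L(\theta^j)\le F_\kappa(A(j\eta))\le Z^{O(1)}e^{-\eta j}$ for all $j$. ∎

## B Additional theoretical results

### B.1 Some trajectories escape

**Proposition 2.** *Let $d=1$, $M\ne0$, and let $k\ge3$ be odd. Some gradient flow trajectory satisfies $\|\theta(t)\|\to\infty$.*

*Proof.* Otherwise every trajectory converges to a minimizer, by Proposition 1. By Lemma 2, the limit depends continuously on the initialization. The matrix $J$ is invertible at minimizers, and $\mathbb R^k$ is connected. So $J$ has the same number of negative eigenvalues at all minimizers.

Now take $A\in\{-3,3\}^k$ with $j$ negative entries. By diagonal dominance, $J$ has $j$ negative eigenvalues. Multiply the odd entries by $u>0$ and the even entries by $1/u$. This is a congruence of $J$, and it multiplies $K$ by $u$. Hence every $j\in\{0,\dots,k\}$ with $(-1)^j=\operatorname{sign}M$ occurs at a minimizer. There are at least two such $j$, a contradiction. ∎

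### B.2 Infinite depth behaves like odd depth

**Proposition 3.** *Let $\varepsilon>0$. For $\theta\in L^2([0,1];\mathbb R^{d\times d})$, let $X$ solve $\varepsilon\ddot X+\dot X=\theta(t)X$ with $X(0)=\mathrm{Id}$ and $\dot X(0)=0$. Then $\theta\mapsto X(1)$ is a submersion at every point.*

*Proof.* By Duhamel's formula, the differential is $H\mapsto\int_0^1Y(t)H(t)X(t)\,dt$. Here $Y$ is continuous, and $Y(t)=\frac{1-t}{\varepsilon}(\mathrm{Id}+o(1))$ as $t\to1$. If $P^\top$ is orthogonal to the range, then $X(t)PY(t)=0$ for all $t$. So $X(t)P=0$ near $t=1$. The function $XP$ solves the same linear equation as $X$, hence vanishes identically. Thus $P=X(0)P=0$. ∎

### B.3 Tied weights create spurious minima

**Proposition 4.** *Let $d=1$, $k\ge3$ and $\theta_1=\dots=\theta_k$. For all large $M>0$, the loss has a local minimum that is not global.*

*Proof.* The polynomial $\Phi(\theta)=e^{-N}\det(J(a)+\rho\theta\,\mathrm{Id})$ has $k$ simple real roots, so it has a strict local maximum. If $M$ exceeds the value of this maximum, the point is a local minimum with positive loss. Since $\Phi\to+\infty$ as $\theta\to+\infty$, the minimal loss is zero. ∎
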